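# The Price of Training the Weight in GCN Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing risk bounds for denoising with linear Graph Convolutional Networks (GCNs) hold the network weight fixed, although the estimator is defined by fitting this weight by least squares. We determine how far the bounds extend to the fitted estimator. Consider a connected graph with $n$ nodes whose degrees, self-loops included, differ by a factor of at most $\kappa$. For $L$ layers of GCN or GraphSAGE convolutions, training adds at most an absolute constant times $(\kappa^2/L)^{2/11}+\kappa/n$ to the mean squared error. We construct graphs showing that the first term is sharp for all $\kappa$ and all $L\ge\kappa^2$, even though their fixed-weight variance decays faster than any power of $L$. Tuning the depth does not remove the loss. For signals that change by at most $\Delta$ along an edge, the trained GCN of optimal depth has worst-case risk of exact order $\Delta^{4/13}$ on large regular graphs, whereas local averaging attains $\Delta^{2/3}$.

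## 1 INTRODUCTION

A graph convolution reduces noise by averaging over neighboring nodes. Chen et al. (2025) quantify this effect for linear GCNs. They bound the mean squared error by a bias term that grows with the depth and a variance term that can decay exponentially. Their estimator has one weight, obtained by regressing the responses on their own convolution. Their analysis, however, treats the weight as deterministic. This paper asks what guarantee is possible for the estimator as it is defined, and answers with matching upper and lower bounds.

**Statistical Setting.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $n\ge2$ nodes. We observe

$$\mathbf Y=\mathbf f^*+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,I_n),$$

and wish to recover $\mathbf f^*\in\mathbb R^n$. Given a convolution matrix $P$ and a depth $L\ge1$, the trained GCN of Chen et al. (2025) is

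$$\hat{\mathbf f}_L=\widehat W P^L\mathbf Y,\qquad \widehat W=\frac{\mathbf Y^\top P^L\mathbf Y}{\|P^L\mathbf Y\|_2^2}.\tag{1}$$

We compare its risk with the risk at a fixed weight $W\in\mathbb R$:

$$R_L(\mathbf f^*)=\frac1n\mathbb E\|\hat{\mathbf f}_L-\mathbf f^*\|_2^2,\qquad R_L(W,\mathbf f^*)=\frac1n\mathbb E\|WP^L\mathbf Y-\mathbf f^*\|_2^2 .$$

**Contributions.**

- We prove an oracle inequality for (1) with leading constant one. It holds for every connected graph and every signal, and it needs no bound on the degrees.
- We construct graphs on which its remainder $(\kappa^2/L)^{2/11}$ is attained. On large graphs, the worst-case price of training therefore vanishes if and only if $L/\kappa^2\to\infty$.
- We find the exact worst-case rate $\Delta^{4/13}$ on regular graphs when the depth is chosen optimally for each graph.
- The main tool is a sharp, degree-free bound on the effective rank of a power of the convolution.

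## 2 RELATED WORK

*Depth in graph convolutional networks.* The closest work is Chen et al. (2025), from which we take the model, the estimator and the smoothness condition. Keriven (2022) and Wu et al. (2023) study the benefits and costs of depth on random graphs. Chen et al. (2026) prove an oracle inequality for least squares over graph neural networks with bounded weights. There the network propagates covariates that are independent of the noise. In (1), the same noise enters both the input and the target. We know of no earlier risk bound for (1).

*Return probabilities.* For a symmetric convolution, the fixed-weight variance is an average return probability. For the lazy random walk, this average is within $O(L^{-1/3})$ of its limit on every connected graph, and within $O(L^{-1/2})$ on regular graphs (Lyons and Oveis Gharan, 2018). The price of training is a ratio of return probabilities, which these bounds do not control.

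*Eigenvalues near the top of the spectrum.* The ratio is large when many leading eigenvalues agree to relative precision $1/L$. Such clustering is studied by Jiang et al. (2021), Haiman et al. (2022), Frączyk et al. (2024), and Balla and Bucić (2024).

The nearest result is due to McKenzie et al. (2021), who consider a window of relative width about $1/\log n$ below the second normalized eigenvalue. Up to $\log\log n$ factors, it contains a fraction at most $d^{7/5}/\log^{1/5}n$ of the spectrum when the degrees are at most $d$. For $d$-regular graphs with $d=o(\log^{1/4}n)$, they also bound the fraction by $1/d$. If $\log n$ is read as the depth, these bounds give the exponent $1/12$ at the least favorable degree, while their examples have exponent $3/2$. For the effective rank, we show that the degree-free exponent is exactly $2/11$.

We borrow two ideas from this literature. McKenzie et al. use electrical networks to show that a walk must leak out of a small set, and they consider a near-clique attached to a tree. Haiman et al. create eigenvalue clusters by weakly coupling many identical subgraphs.

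**Notation.** Let $A$ be the adjacency matrix and $\tilde A=A+I_n$. Let $\tilde d_x$ be the degree of $x$ plus one, and $\tilde D=\operatorname{diag}(\tilde d_x)$. Set

$$d_-=\min_x\tilde d_x,\qquad d_+=\max_x\tilde d_x .$$

The *degree ratio* is $\kappa=d_+/d_-$. The set $\mathcal N^k(x)$ consists of the nodes within distance $k$ of $x$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 TRAINED GRAPH CONVOLUTIONAL NETWORKS

Throughout, $P$ is either the GCN convolution $T=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ or the GraphSAGE convolution $S=\tilde D^{-1}\tilde A$. They satisfy $S=\tilde D^{-1/2}T\tilde D^{1/2}$ and coincide on regular graphs. We order their common eigenvalues so that $1=|\lambda_1|\ge\dots\ge|\lambda_n|$.

The estimator (1) projects $\mathbf Y$ onto the line spanned by $\mathbf v=P^L\mathbf Y$, which is nonzero almost surely. By Pythagoras' theorem,

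$$\|\hat{\mathbf f}_L-\mathbf f^*\|_2^2=\min_W\|W\mathbf v-\mathbf f^*\|_2^2+\xi^2,\qquad \xi:=\frac{|\langle\boldsymbol\varepsilon,\mathbf v\rangle|}{\|\mathbf v\|_2}.\tag{2}$$

The Cauchy–Schwarz inequality gives $(\mathbb E\langle\boldsymbol\varepsilon,\mathbf v\rangle)^2\le\mathbb E\xi^2\,\mathbb E\|\mathbf v\|_2^2$, and hence

$$R_L(\mathbf f^*)\ge\frac1n\cdot\frac{(\operatorname{Tr}P^L)^2}{\|P^L\mathbf f^*\|_2^2+\|P^L\|_F^2}.\tag{3}$$

The right-hand side is unchanged when $P^L$ is rescaled. Thus, for weak signals, training can undo any variance reduction that comes from shrinking all eigenvalues together.

This already happens with two layers on locally tree-like graphs. If $\mathcal G$ is $d$-regular with girth at least five, then $\operatorname{Tr}\tilde A^2=n(d+1)$ and $\operatorname{Tr}\tilde A^4=n(2d^2+5d+1)$. The variance at $W=1$ is of order $d^{-2}$, in line with Proposition 1 of Chen et al. (2025). In contrast, (3) gives

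$$R_2(\mathbf 0)\ge\frac{(d+1)^2}{2d^2+5d+1}\ge\frac8{17}\qquad\text{for every }d .$$

Chen et al. assume only uncorrelated noise. An upper bound for (1) needs more. If $P=T$ is invertible, $\mathbf f^*=\mathbf 0$, and $\boldsymbol\varepsilon$ is $\pm\sqrt n$ times a uniformly chosen vector of an orthonormal eigenbasis, then $\hat{\mathbf f}_L=\mathbf Y$ at every depth. We therefore work with Gaussian noise.

## 4 THEORETICAL RESULTS FOR TRAINED LINEAR GCNS

The first result transfers any fixed-weight risk bound to the trained estimator.

**Theorem 1.** *For every connected graph, $P\in\{S,T\}$, $L\ge1$ and $\mathbf f^*\in\mathbb R^n$,*

$$R_L(\mathbf f^*)\le\inf_{W\in\mathbb R}R_L(W,\mathbf f^*)+\underbrace{C\Big[\Big(\frac{\kappa^2}{L}\Big)^{2/11}+\frac\kappa n\Big]}_{\text{price of training}} .$$

Neither the power of $L$ nor the power of $\kappa$ in the main term can be improved.

**Theorem 2.** *For every $\kappa\ge1$ and $L\ge1$, there are arbitrarily large connected graphs with degree ratio at most $\kappa$ such that, for both $P=S$ and $P=T$,*

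$$R_L(\mathbf 0)\ge c\min\Big\{1,\Big(\frac{\kappa^2}{L}\Big)^{2/11}\Big\},\qquad\text{while}\qquad \frac{\|P^L\|_F^2}{n}\le Ce^{-cL^{7/11}} .$$

Since $\inf_WR_L(W,\mathbf 0)=0$, the two theorems match as $n\to\infty$. In particular, a trained network may retain a constant fraction of the noise up to depth $\kappa^2$.

One might hope to avoid the loss by adapting the depth to the graph. We examine this on regular graphs, under the smoothness condition of Chen et al. (2025).

**Assumption 1.** *The signal belongs to $\mathcal F_\Delta=\{\mathbf f:|f_x-f_y|\le\Delta\text{ for all }(x,y)\in\mathcal E\}$, where $0<\Delta\le1$.*

**Theorem 3.** *Every connected regular graph satisfies*

$$\inf_{L\ge1}\ \sup_{\mathbf f^*\in\mathcal F_\Delta}R_L(\mathbf f^*)\le C\big(\Delta^{4/13}+n^{-1}\big).$$

*For every $\Delta\in(0,1]$, there are arbitrarily large connected regular graphs on which the left-hand side is at least $c\Delta^{4/13}$.*

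For comparison, Theorem 2 of Chen et al. (2025) bounds the risk of averaging over $\mathcal N^L(x)$ by $L^2\Delta^2+n^{-1}\sum_x|\mathcal N^L(x)|^{-1}$. With $L=\lceil\Delta^{-2/3}\rceil$, this is at most $5\Delta^{2/3}+1/n$ on every connected graph. The trained GCN thus has less than half the worst-case exponent of local averaging.

### 4.1 Bounds for the Effective Rank via Weighted Walks

For real $t>0$, define

$$Z(t)=\sum_{i=1}^n|\lambda_i|^t,\qquad M(t)=\frac{Z(t)^2}{Z(2t)}\in[1,n].$$

This is the effective rank of $|T|^t$, in a form also used by Bartlett et al. (2020). It controls the last term of (2), uniformly in the signal.

**Proposition 1.** *For $P\in\{S,T\}$ and every $\mathbf f^*$, we have $\mathbb E\xi^2\le C\max\{M(L),M(L/2),\kappa\}$.*

The next result is the main step.

**Proposition 2.** *For every connected graph and every real $L>0$,*

$$\frac{M(L)}n\le C\Big[\Big(\frac{\kappa^2}{L}\Big)^{2/11}+\frac1n\Big].$$

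The proof starts from the fact that a large effective rank makes closed walks heavy at many nodes. We let a random walk escape from each such node, and stop it so that its endpoint is spread out but has small support. These endpoint distributions must overlap. Joining the overlapping walks produces large off-diagonal entries, whose total size is limited by the Frobenius norm.

The extremal graphs make such connections as weak as possible. Fix integers $d\ge s\ge4$ and put $N=(s-2)(d-1)$. A *cell* has $2s$ nodes:

- a *core*, which is a clique on $s-1$ nodes;
- two *gates*, each joined to every core node;
- a *root*, joined to both gates;
- $s-2$ *ports*, each joined to the root.

Let $\mathcal X$ be a finite connected simple bipartite graph with left degree $N$ and right degree $d$. Replace each left node by a cell, and give $d-1$ of its $N$ edges to each port. The right nodes are called *hubs*, and the resulting graph is $\mathcal G(s,d,\mathcal X)$. It is connected. Ports and hubs have degree $d$, and all other nodes have degree $s$.

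The girth of $\mathcal X$ can be arbitrarily large. Indeed, free groups are residually finite, so every finite connected graph has finite connected covers of arbitrarily large girth. We apply this to a complete bipartite graph.

**Proposition 3.** *There is an absolute constant $s_0$ such that, for all $d\ge s\ge s_0$, some number $\rho=\rho(s,d)\in[1/2,\,1-c/s^2]$ has the following property. If $1\le L\le4s^{7/2}d^2$ and $\mathcal X$ has girth greater than $2L$, then on $\mathcal G(s,d,\mathcal X)$, for $P\in\{S,T\}$,*

$$\frac{\operatorname{Tr}P^L}n\ge\frac{c\rho^L}{s},\qquad\frac{\|P^L\|_F^2}n\le\frac{C\rho^{2L}}s .$$

The factor $\rho^{2L}$ makes the fixed-weight variance small, but it cancels in (3).

## 5 CONCLUSION

Fixed-weight risk bounds for linear GCNs extend to the least squares estimator at a worst-case price of order $\min\{1,(\kappa^2/L)^{2/11}\}$ on large graphs. The loss arises at weak signals, and it changes the worst-case rate over the smoothness class even at the optimal depth.

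Our sharpness statements concern bounds that are uniform in the degrees. The extremal graphs have degrees that grow with the depth, and we do not claim that $2/11$ is optimal at a fixed maximum degree. The lower bounds also use that the weight in (1) is unconstrained, so they do not apply to penalized fits.

## References

Ball, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2.

Balla, I. and Bucić, M. (2024). Equiangular lines via improved eigenvalue multiplicity. Preprint.

Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.

Chen, J., Schmidt-Hieber, J., Donnat, C. and Klopp, O. (2025). Understanding the effect of GCN convolutions in regression tasks. *AISTATS*. arXiv:2410.20068.

Chen, J., Donnat, C., Klopp, O. and Schmidt-Hieber, J. (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.

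Frączyk, M., Hayes, B., Sudan, M. and Zhao, Y. (2024). Spectral non-concentration near the top for unimodular random graphs. arXiv:2401.07165.

Haiman, M., Schildkraut, C., Zhang, S. and Zhao, Y. (2022). Graphs with high second eigenvalue multiplicity. *Bull. Lond. Math. Soc.* 54. arXiv:2109.13131.

Jiang, Z., Tidor, J., Yao, Y., Zhang, S. and Zhao, Y. (2021). Equiangular lines with a fixed angle. *Ann. of Math.* 194.

Keriven, N. (2022). Not too little, not too much: a theoretical analysis of graph (over)smoothing. arXiv:2205.12156.

Lawler, G., Bramson, M. and Griffeath, D. (1992). Internal diffusion limited aggregation. *Ann. Probab.* 20.

Lyons, R. and Oveis Gharan, S. (2018). Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*. arXiv:1211.0589.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

McKenzie, T., Rasmussen, P. and Srivastava, N. (2021). Support of closed walks and second eigenvalue multiplicity of the normalized adjacency matrix. arXiv:2007.12819.

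Wu, X., Chen, Z., Wang, W. and Jadbabaie, A. (2023). A non-asymptotic analysis of oversmoothing in graph neural networks. arXiv:2212.10701.

## A PROOFS OF MAIN THEOREMS

### A.1 Proof of Theorem 1

Taking expectations in (2) gives $R_L(\mathbf f^*)\le\inf_WR_L(W,\mathbf f^*)+\mathbb E\xi^2/n$. Apply Proposition 1, and then Proposition 2 at $L$ and at $L/2$. ∎

### A.2 Proof of Theorem 2

Choose

$$s=\max\{s_0,\lceil(L/\kappa^2)^{2/11}\rceil\},\qquad d+1=\lfloor\kappa\rfloor(s+1).$$

The degree ratio of $\mathcal G(s,d,\mathcal X)$ is at most $\kappa$. Since $d\ge\kappa s/2$, we have $L\le\kappa^2s^{11/2}\le4s^{7/2}d^2$. For any $\mathcal X$ of girth greater than $2L$, Proposition 3 and (3) give $R_L(\mathbf 0)\ge c/s$. This is the first claim. The second follows from $\rho^{2L}\le e^{-cL/s^2}$ and $s\le CL^{2/11}$. Increasing the girth makes the graph arbitrarily large. ∎

### A.3 Proof of Theorem 3

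*Upper bound.* We bound the bias by the standard Markov type argument (Ball, 1992). For $x\in[-1,1]$, we have $(1-x^L)^2\le2L(1-x)$. On a $d$-regular graph, this gives

$$\|(I-T^L)\mathbf f^*\|_2^2\le2L\langle\mathbf f^*,(I-T)\mathbf f^*\rangle=\frac{2L}{d+1}\sum_{(x,y)\in\mathcal E}(f_x^*-f_y^*)^2\le nL\Delta^2 .$$

Also $\|T^L\|_F^2=Z(2L)\le M(L)$. Theorem 1 with $W=1$ and Proposition 2 yield

$$R_L(\mathbf f^*)\le L\Delta^2+C(L^{-2/11}+n^{-1}).$$

Take $L=\lceil\Delta^{-22/13}\rceil$.

*The graph for the lower bound.* Put $\ell=\max\{4,\lceil\Delta^{-11/13}\rceil\}$. Let $s$ be the smallest even integer with $s\ge\max\{s_0,20,\ell^{4/11}\}$, and let $\mathcal G_1=\mathcal G(s,s,\mathcal X)$.

Next, replace each node of an $\ell$-cycle by $s/2$ nodes and join consecutive classes completely. Let $\mathcal G_2$ be a finite connected cover of this graph. Its nodes carry labels $h(x)\in\mathbb Z/\ell\mathbb Z$, each equally often. Every node $x$ has $s/2$ neighbors with each of the labels $h(x)\pm1$.

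Take $|\mathcal G_2|$ copies of $\mathcal G_1$ and $|\mathcal G_1|$ copies of $\mathcal G_2$. Delete an edge $(a_j,b_j)$ from the $j$-th copy, choosing one with labels $0$ and $1$ in the copies of $\mathcal G_2$. Then add the edges $(b_j,a_{j+1})$ cyclically. Graphs with even degrees have no bridges, so the result is connected and $s$-regular.

Keep $s$ and $\ell$ fixed, and let the girths of $\mathcal X$ and $\mathcal G_2$ tend to infinity. The fraction of nodes within distance $\ell^2$ of a changed edge is then $o(1)$.

*Depths $L\le\ell^2$.* Proposition 3 applies to $\mathcal G_1$, because $\ell^2\le s^{11/2}$. On the $s$-regular tree, $\|T\|_{\rm op}\le(1+2\sqrt s)/(s+1)\le1/2\le\rho$. Hence every column of $T^L$ on $\mathcal G_2$ has squared norm at most $\rho^{2L-2}/(s+1)$.

The rewiring affects $o(n)$ columns, each of norm at most one. Both bounds of Proposition 3 therefore hold on the whole graph, with other constants, once the girths are large. By (3), $R_L(\mathbf 0)\ge c/s\ge c\Delta^{4/13}$.

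*Depths $L>\ell^2$.* Define $g_x=\frac{\Delta\ell}{2\pi}\sin(2\pi h(x)/\ell)$ on the copies of $\mathcal G_2$, and $g_x=0$ elsewhere. The endpoints of the new edges have values in $[0,\Delta]$, so $\mathbf g\in\mathcal F_\Delta$. Moreover, $\mathbf g\perp\mathbf 1$ and $\|\mathbf g\|_2^2=n\Delta^2\ell^2/(16\pi^2)$.

Before the rewiring, $\mathbf g$ is an eigenvector with eigenvalue

$$\mu=\frac{1+s\cos(2\pi/\ell)}{s+1}\in[0,\,1-4/\ell^2].$$

Afterwards, $\|T\mathbf g-\mu\mathbf g\|_2=o(\|\mathbf g\|_2)$. For large girths, at least half of $\|\mathbf g\|_2^2$ is thus carried by eigenvalues of modulus at most $1-1/\ell^2$. It follows that $\|(I-T^L)\mathbf g\|_2^2\ge c\|\mathbf g\|_2^2$ for all $L>\ell^2$ simultaneously.

Now take $\mathbf f^*=\mathbf g+b\mathbf 1\in\mathcal F_\Delta$ and let $b\to\infty$. For every value of the noise, $\widehat W\to1$. Project the error onto $\mathbf 1^\perp$ and apply Fatou's lemma and Jensen's inequality. This gives

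$$\liminf_{b\to\infty}R_L(\mathbf g+b\mathbf 1)\ge\frac1n\|(I-T^L)\mathbf g\|_2^2\ge c\Delta^2\ell^2\ge c\Delta^{4/13}.\qquad∎$$

## B DERIVATION OF THE WALK ESTIMATES

Walks may use self-loops. For a matrix $K$ and a walk $\gamma=(x_0,\dots,x_t)$, the weight of $\gamma$ is $K(\gamma)=\prod_iK(x_{i-1},x_i)$. For $x\ne y$, let $F(x,y)$ be the total $K$-weight of the walks from $x$ to $y$ of length at most $L/4$ that visit $x$ only at the start and $y$ only at the end. If $K$ is symmetric, so is $F$.

**Lemma 1.** *Let $k$ be an integer with $50\le k<n$, and let $L\ge k^{9/2}$. Let $K=T/\lambda$, where $0<\lambda\le1$ and $\lambda^2\le4k/d_-$. Then there are nonnegative vectors $\nu_x\in\mathbb R^n$, $x\in\mathcal V$, such that:*

1. *the entries of $\nu_x$ sum to a number in $[1/2,1]$;*
2. *every nonzero entry of $\nu_x$ lies in $[1/(4kd_+),\,2/k]$;*
3. *for $x\neq y$, we have $F(x,y)\ge\dfrac{d_-^2}{150k^3d_+}\langle\nu_x,\nu_y\rangle$.*

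*Proof. Step 1: leaving a small set.* Let $x\in U\subset\mathcal V$ with $|U|\le k$. Run the Markov chain $S$ from $x$ until the time $\tau$ at which it first leaves $U$. Let $\pi_{x,U}$ be the law of the exit node, and $u=u(x,U)$ the expected number of visits to $x$.

If $\tilde d_x\ge2k$, each step from $x$ leaves $U$ with probability at least $1/2$. Hence $u\le2$ and $\lambda^2u^2/\tilde d_x\le16k/d_-^2$.

If $\tilde d_x<2k$, let $(x_0,\dots,x_r)$ be a shortest path from $x$ to $\mathcal V\setminus U$. The sets $\mathcal N^1(x_{3i})$ with $3i\le r-2$ are disjoint subsets of $U$. Therefore $r\le1+3k/d_-\le5k/d_-$. The number $u$ equals $\tilde d_x$ times the effective resistance between $x$ and $\mathcal V\setminus U$ (Lyons and Peres, 2016, Chapter 2). This resistance is at most $r$, so $u\le5k\tilde d_x/d_-$.

In both cases,

$$u\le10k^2,\qquad\frac{\lambda^2u^2}{\tilde d_x}\le\frac{50k^3}{d_-^2}.\tag{4}$$

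The expected number of visits to any $w\in U$ is at most $u(w,U)$. Thus $\mathbb E\tau\le10k^3$, and Markov's inequality gives

$$\mathbb P(\tau>L/8)\le80k^{-3/2}\le1/4.\tag{5}$$

Define $\beta>0$ by $\beta^2=d_-^2/(50k^3d_+)$. By (4), every walk $\gamma$ from $x$ to a node $w$ of length $t\ge1$ satisfies

$$K(\gamma)=\lambda^{-t}\big(\tilde d_x/\tilde d_w\big)^{1/2}S(\gamma)\ge\beta\,u\,S(\gamma).\tag{6}$$

We also have

$$\max_w\pi_{x,U}(w)\le1/\beta.\tag{7}$$

This is trivial if $\beta\le1$. Otherwise $d_->50k^3$, so every step leaves $U$ with probability at least $1/2$. Then $\pi_{x,U}(w)\le\mathbb E\tau/d_-\le2/d_-\le1/\beta$.

*Step 2: joining two escapes.* The *escape* from $(x,U)$ is the part of the stopped chain from its last visit to $x$ onward. Its endpoint has law $\pi_{x,U}$. Summing over the time of the last visit shows that the escape begins with a given walk $\gamma$ with probability at most $uS(\gamma)$. By (6), this is at most $K(\gamma)/\beta$ when $\gamma$ has positive length. Call an escape *short* if its length is at most $L/8$.

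Take independent escapes from $(x,U)$ and $(y,U')$, where $x\ne y$ and $|U|,|U'|\le k$. We claim that

$$\mathbb P(\text{both are short and have the same endpoint})\le3F(x,y)/\beta^2.\tag{8}$$

Suppose first that the first escape avoids $y$ and the second avoids $x$. The first, followed by the reversal of the second, is a walk counted by $F(x,y)$. This walk determines the pair, because the junction is its first exit from $U$. So this case has probability at most $F(x,y)/\beta^2$.

Suppose next that the first escape is short and visits $y$. It then begins with a walk counted by $F(x,y)$, which has probability at most $F(x,y)/\beta$. By (7), the second escape has the same endpoint with conditional probability at most $1/\beta$. The remaining case is symmetric, and (8) follows.

*Step 3: spreading the endpoint.* We use a deterministic variant of internal diffusion limited aggregation (Lawler et al., 1992). For each $x$, define

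$$U_1=\{x\},\qquad U_{j+1}=\{x\}\cup\Big\{w:\sum_{i\le j}\pi_{x,U_i}(w)\ge1\Big\},\qquad j<k .$$

These sets increase, and $|U_j|\le j$. A node receives mass at most one in each round, and none after it has joined the set. Therefore $\sum_{j\le k}\pi_{x,U_j}(w)\le2$ for all $w$. This sum is supported on neighbors of $U_k$, hence on at most $kd_+$ nodes.

Choose $j$ uniformly from $\{1,\dots,k\}$. Let $\nu'_x(w)$ be the probability that the escape from $(x,U_j)$ is short and ends at $w$. Then $\nu_x'\le2/k$, and its total mass is at least $3/4$ by (5). Obtain $\nu_x$ by setting all entries below $1/(4kd_+)$ to zero. This removes mass at most $1/4$, which proves claims 1 and 2. Averaging (8) over the two random indices proves claim 3. ∎

## C PROOFS OF PROPOSITIONS

### C.1 Proof of Proposition 1

Let $\bar M=\max\{M(L),M(L/2),\kappa\}$. Since $\xi$ is scale invariant, we may take $\mathbf v=Q\mathbf Y$ with $Q=P^L/\sqrt{Z(2L)}$. The moduli $\tau_1\ge\tau_2\ge\cdots$ of the eigenvalues of $Q$ satisfy

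$$\sum_i\tau_i^2=1,\qquad\sum_i\tau_i\le\bar M^{1/2},\qquad\Big(\sum_i\tau_i^{1/2}\Big)^2=M(L/2)\sum_i\tau_i\le\bar M^{3/2}.$$

Put $\tau_i=0$ for $i>n$. For every integer $r\ge1$, it follows that

$$\tau_r\le\bar M^{3/2}/r^2,\qquad\sum_{i>r}\tau_i\le\tau_r^{1/2}\sum_i\tau_i^{1/2}\le\bar M^{3/2}/r.$$

*Small denominators.* Let $\sigma_i$ be the singular values of $Q$. Schur's inequality gives $\sum_i\sigma_i^2\ge\sum_i\tau_i^2=1$. For every $\mathbf f^*$ and $t>0$, Gaussian integration yields

$$\mathbb P(\|\mathbf v\|_2\le t)\le\sqrt e\;\mathbb Ee^{-\|\mathbf v\|_2^2/(2t^2)}\le\sqrt e\prod_i(1+\sigma_i^2/t^2)^{-1/2}\le\sqrt e\,t.\tag{9}$$

*Removing the leading eigenvectors.* Let $\Pi_r$ be the orthogonal projection onto the span of the first $\min\{r,n\}$ right eigenvectors of $P$. Put $B=(I-\Pi_r)Q$. The span is invariant, so $\operatorname{Tr}B$ is the sum of the remaining eigenvalues of $Q$.

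Moreover, $B=(I-\Pi_r)Q_{>r}$, where $Q_{>r}$ is the remaining part of the spectral decomposition. This part is symmetric, or conjugate to a symmetric matrix by $\tilde D^{1/2}$. Hence

$$|\operatorname{Tr}B|\le\bar M^{3/2}/r,\qquad\|B\|_{\rm op}\le\sqrt\kappa\,\tau_r\le\bar M^2/r^2.\tag{10}$$

Set

$$\sigma^2=\mathbb E\|B\mathbf Y\|_2^2,\qquad\zeta=\frac{|\langle\boldsymbol\varepsilon,B\mathbf Y\rangle-\operatorname{Tr}B|}{\sigma},\qquad V=\big|\sigma-\|B\mathbf Y\|_2\big|,$$

with $\zeta=0$ if $\sigma=0$. The variable $\langle\boldsymbol\varepsilon,B\mathbf Y\rangle-\operatorname{Tr}B$ is a centered Gaussian polynomial of degree at most two, with variance at most $2\sigma^2$. Hypercontractivity gives $\|\zeta\|_{L^{16}}\le C$. Gaussian concentration for Lipschitz functions gives $\|V\|_{L^{16}}\le C\|B\|_{\rm op}$.

We have $\langle\boldsymbol\varepsilon,\mathbf v\rangle=\langle\Pi_r\boldsymbol\varepsilon,\mathbf v\rangle+\langle\boldsymbol\varepsilon,B\mathbf Y\rangle$ and $\sigma\le\|\mathbf v\|_2+V$. Therefore

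$$\xi\le\|\Pi_r\boldsymbol\varepsilon\|_2+\zeta+\frac{|\operatorname{Tr}B|+\zeta V}{\|\mathbf v\|_2}.\tag{11}$$

*Summing over scales.* Let $E_0=\{\|\mathbf v\|_2>1/8\}$, and $E_j=\{8^{-j-1}<\|\mathbf v\|_2\le8^{-j}\}$ for $j\ge1$. On $E_j$, use (11) with $r=\lceil4^j\bar M\rceil$. By (10), $|\operatorname{Tr}B|\le4^{-j}\bar M^{1/2}$ and $\|B\|_{\rm op}\le16^{-j}$. Thus $\|\xi\mathbf 1_{E_j}\|_{L^8}\le C2^j\bar M^{1/2}$. Hölder's inequality and (9) give

$$\mathbb E\xi^2\le\sum_{j\ge0}C4^j\bar M\,\mathbb P(E_j)^{3/4}\le C\bar M\sum_{j\ge0}2^{-j/4}\le C\bar M.\qquad∎$$

### C.2 Proof of Proposition 2

Write $M=M(L)$ and $m=M/n$. Let $k=\lceil C_0/m\rceil$, where the absolute constant $C_0\ge50$ is chosen at the end. If $k\ge n$, then $m\le2C_0/n$. If $Lm<\kappa^2k^{9/2}$, then $m^{11/2}\le(2C_0)^{9/2}\kappa^2/L$. In either case we are done. It remains to rule out

$$k<n\qquad\text{and}\qquad Lm\ge\kappa^2k^{9/2}.\tag{12}$$

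Assume (12). In particular, $L\ge k^{9/2}\ge8$. The constants $c$ below do not depend on $C_0$.

*Step 1: normalization.* Define $\lambda\in(0,1]$ by $\lambda^L=Z(2L)/Z(L)$. Put $K=T/\lambda$ and $w_i=(|\lambda_i|/\lambda)^L$, so that $\sum_iw_i=\sum_iw_i^2=M$. For integers $t\in[L/2,L]$, Hölder's inequality gives $\|K^t\|_F^2=\sum_iw_i^{2t/L}\le M$. Hence

$$\bar K:=\frac1L\sum_{L/2\le t\le L}K^t\qquad\text{satisfies}\qquad\|\bar K\|_F^2\le M.\tag{13}$$

Let $(\phi_i)$ be an orthonormal eigenbasis of $T$, and set

$$a(x)=\frac12\sum_{i:\,w_i\le2}w_i\phi_i(x)^2 .$$

Since $\sum_{w_i>2}w_i\le M/2$, we have $\sum_xa(x)\ge M/4$. The set $\mathcal A=\{x:a(x)\ge m/8\}$ therefore satisfies $\sum_{x\in\mathcal A}a(x)\ge M/8$. As $w^\theta\ge w/2$ for $w\in[0,2]$ and $\theta\in[0,1]$,

$$K^t(x,x)\ge a(x)\qquad\text{for all even }t\in[0,L].\tag{14}$$

Summing (14) at $t=2$ and using $\operatorname{Tr}T^2\le n/d_-$ gives $\lambda^2\le4/(md_-)\le4k/d_-$. Thus Lemma 1 applies.

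*Step 2: a two-point inequality.* For $x\ne y$, let $\Phi(x,y)$ be the total $K$-weight of the walks from $x$ to $y$ of length at most $L/2$ that visit $y$ only at the end. The interval $[L/2,L]$ contains at least $L/8$ integers of each parity. Cutting walks at their first visit to $y$ and using (14) gives $\bar K(x,y)\ge\Phi(x,y)a(y)/8$. By symmetry of $\bar K$,

$$\bar K(x,y)^2\ge\frac{a(x)a(y)}{64}\,\Psi,\qquad\Psi:=\Phi(x,y)\Phi(y,x).$$

Let $g(x)$ be the total weight of the closed walks at $x$ of length at most $L/4$. Let $g^y(x)$ be the weight of those that avoid $y$. By (14), $g(x)\ge La(x)/8$.

A closed walk that visits $y$ can be cut at its first visit to $y$ and at its next visit to $x$. A walk counted by $\Phi(x,y)$ can be cut at its last visit to $x$. These two decompositions give

$$g(x)-g^y(x)\le\Psi g(x),\qquad\Phi(x,y)\ge g^y(x)F(x,y).$$

The same holds with $x$ and $y$ exchanged. So either $\Psi\ge1/2$, or $\Psi\ge g(x)g(y)F(x,y)^2/4$. For distinct $x,y\in\mathcal A$, we conclude that

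$$\bar K(x,y)^2\ge c\,a(x)a(y)\min\{1,\,L^2m^2F(x,y)^2\}.\tag{15}$$

*Step 3: summing the overlaps.* Let $\nu_x$ be given by Lemma 1, and write $o_{xy}=\langle\nu_x,\nu_y\rangle$. Then $ko_{xy}\le2$. Also, either $o_{xy}=0$ or $o_{xy}\ge(4kd_+)^{-2}$. For $x\ne y$, claim 3 of the lemma and (12) yield

$$L^2m^2F(x,y)^2\ge c\,\frac{L^2m^2d_-^4}{k^6d_+^2}\cdot\frac{o_{xy}}{k^2d_+^2}=c\,\frac{L^2m^2}{\kappa^4k^8}\,o_{xy}\ge c\,k\,o_{xy}.$$

By (15), $\bar K(x,y)^2\ge ck\,a(x)a(y)o_{xy}$ for distinct $x,y\in\mathcal A$. This also holds for $x=y$, since (14) gives $\bar K(x,x)\ge a(x)/8$. Sum over $x,y\in\mathcal A$, and use (13) and the Cauchy–Schwarz inequality:

$$M\ge ck\Big\|\sum_{x\in\mathcal A}a(x)\nu_x\Big\|_2^2\ge\frac{ck}n\Big(\frac M{16}\Big)^2\ge\frac{cC_0}{256}M .$$

This is a contradiction once $C_0$ is large enough. ∎

### C.3 Proof of Proposition 3

Throughout, $s\ge s_0$ is sufficiently large. Let $\Gamma$ be the infinite graph obtained by applying the construction to the universal covering tree of $\mathcal X$, with the lifted assignment of edges to ports. In Steps 1 and 2, $T$ acts on $\ell^2(\Gamma)$.

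*Step 1: a single cell.* Consider the principal submatrix of $T$ on one cell and its $N$ adjacent hubs. Let $z$ be its Perron eigenvalue and $\bar\varphi$ its unit Perron vector. Let $\mathbf u$ be the normalized indicator of the core. Testing with $\mathbf u$ gives $z\ge(s-1)/(s+1)$.

By symmetry, $\bar\varphi$ is constant on each of the five classes: core, gates, root, ports and hubs. Let $p_0,\dots,p_4$ be its Euclidean norms on these classes. They form an eigenvector, with eigenvalue $z$, of a symmetric tridiagonal matrix. The diagonal entries of this matrix other than the first are at most $1/(s+1)$. Its off-diagonal entries are

$$b_1=\frac{\sqrt{2(s-1)}}{s+1},\quad b_2=\frac{\sqrt2}{s+1},\quad b_3=\sqrt{\frac{s-2}{(s+1)(d+1)}},\quad b_4=\frac{\sqrt{d-1}}{d+1}.$$

Reading the eigenvalue equations from the last one backward gives $p_i\le2b_ip_{i-1}$ for $i=4,3,2,1$. Hence

$$p_0^2\ge1/2,\qquad p_2\le Cs^{-3/2},\qquad p_3\le Cs^{-3/2}d^{-1/2}.\tag{16}$$

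Extend $\psi=\tilde D^{-1/2}\bar\varphi$ by zero. It is at least $1/(2s)$ on the core and at most $C/s^2$ at the root, which is two edges away. Summing over the edges of $\Gamma$,

$$1-z=\sum_{(x,y)}(\psi_x-\psi_y)^2\ge c/s^2.\tag{17}$$

Put $\eta=(d+1)^{-2}\big(z-\frac1{d+1}\big)^{-1}\le2/d^2$. Let $T_1$ be the submatrix of $T$ on the cell alone, with $(d-1)\eta$ added to the diagonal entry of each port. Let $\varphi$ be the restriction of $\bar\varphi$ to the cell, rescaled to unit norm. Eliminating the hubs from the eigenvalue equation shows that $T_1\varphi=z\varphi$.

Since $\|T_1-\mathbf u\mathbf u^\top\|_{\rm op}\le Cs^{-1/2}$, all other eigenvalues of $T_1$ are at most $z-1/2$. By (16), the norm $p$ of $\varphi$ on the ports satisfies $p^2\le Cs^{-3}d^{-1}$.

*Step 2: coupling the cells.* We claim that, for an absolute constant $C_1$,

$$\|T\|_{\rm op}\le\rho:=z+C_1s^{-7/2}d^{-2}.\tag{18}$$

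Consider a bipartite forest with degrees at most $a$ on one side and at most $b$ on the other. Its biadjacency matrix has norm at most $\sqrt a+\sqrt b$. To see this, root each component and split the edges according to the side of the parent. Each part is a disjoint union of stars.

Let $B$ be the port–hub incidence matrix and $\bar B$ the cell–hub incidence matrix. Both describe forests, so

$$\|B\|_{\rm op}\le2\sqrt d,\qquad\|\bar B\|_{\rm op}\le\sqrt N+\sqrt d .$$

Let $H=BB^\top-(d-1)I$ on the ports, extended by zero to the other cell nodes. Then $\|H\|_{\rm op}\le4d$.

Take $f\in\ell^2(\Gamma)$, and let $\varphi_i$ be the copy of $\varphi$ on cell $i$. Write the restriction of $f$ to the cells as $f_0+g$, where $f_0=\sum_it_i\varphi_i$ and $g$ is orthogonal to every $\varphi_i$. Minimizing over the hub coordinates gives

$$\begin{aligned}\langle f,(z-T)f\rangle&\ge\big\langle f_0+g,\big(z-\textstyle\bigoplus_iT_1-\eta H\big)(f_0+g)\big\rangle\\&\ge\tfrac12\|g\|_2^2-\eta\langle f_0+g,H(f_0+g)\rangle .\end{aligned}\tag{19}$$

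On the ports of cell $i$, the vector $f_0$ equals $t_ip/\sqrt{s-2}$. Since $N=(s-2)(d-1)$,

$$\langle f_0,Hf_0\rangle=\frac{p^2}{s-2}\big(\|\bar B^\top t\|_2^2-N\|t\|_2^2\big)\le p^2\,\frac{2\sqrt{Nd}+d}{s-2}\,\|t\|_2^2\le\frac{Cp^2d}{\sqrt s}\|t\|_2^2 .$$

The other terms satisfy

$$\eta\big(2\langle f_0,Hg\rangle+\langle g,Hg\rangle\big)\le\frac{16p}d\|t\|_2\|g\|_2+\frac8d\|g\|_2^2\le\frac12\|g\|_2^2+\frac{Cp^2}{d^2}\|t\|_2^2 .$$

Substituting into (19), and using $d\ge s$ and $\|t\|_2\le\|f\|_2$, we obtain

$$\langle f,(z-T)f\rangle\ge-\frac{Cp^2}{d\sqrt s}\|f\|_2^2\ge-C_1s^{-7/2}d^{-2}\|f\|_2^2 .$$

Because $T$ is symmetric with nonnegative entries, this proves (18). By (17), $1/2\le\rho\le1-c/s^2$. For $L\le4s^{7/2}d^2$, we also have

$$(\rho/z)^L\le e^{8C_1}.\tag{20}$$

*Step 3: the Frobenius norm.* Let $e_y$ be the coordinate vector of a node $y$. Every node satisfies $\sum_{x\in\mathcal N^1(y)}1/\tilde d_x\le2$, so $\|Te_y\|_2^2\le2/\tilde d_y$. On $\Gamma$, for either choice of $P$, (18) gives

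$$\|P^Le_y\|_2^2\le\frac{\tilde d_y}{s+1}\|T^Le_y\|_2^2\le\frac{2\rho^{2L-2}}{s+1}.$$

Since $\mathcal X$ has girth greater than $2L$, the covering map $\Gamma\to\mathcal G(s,d,\mathcal X)$ is injective on balls of radius $L$. The same column bound therefore holds on the finite graph. Summing over $y$ proves the second inequality of the proposition.

*Step 4: the trace.* The core nodes of a cell have identical rows and columns in $T$. Their total contribution to $\operatorname{Tr}T^L$ is therefore $\langle\mathbf u,T^L\mathbf u\rangle$.

For even $t\ge0$, keeping only the walks within the cell and its hubs gives $\langle\mathbf u,T^t\mathbf u\rangle\ge p_0^2z^t\ge z^t/2$. Since $T\mathbf u\ge\mathbf u/2$ entrywise, it follows that $\langle\mathbf u,T^L\mathbf u\rangle\ge z^L/4$ for every $L\ge1$.

There are $N/d<s$ hubs per cell, so the number of cells is at least $n/(3s)$. All diagonal entries of $T^L$ are nonnegative. By (20),

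$$\frac{\operatorname{Tr}P^L}n=\frac{\operatorname{Tr}T^L}n\ge\frac{z^L}{12s}\ge\frac{c\rho^L}s.\qquad∎$$
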